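\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,geometry,natbib,hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Ex}[Th]{Example}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Minimum Quotas of Three Make Efficient, Envy-Free and\\ Weakly Strategy-Proof Random Assignment Possible\\ under Convex Constraints on Expected Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Agents with strict ordinal preferences are each to receive one object by lottery. The vector of expected numbers of agents at the objects must lie in a given closed convex set. When this set is described by integer minimum and maximum quotas, the Probabilistic Serial mechanism is known to be ordinally efficient, envy-free and weakly strategy-proof. We extend the mechanism to every closed convex set. The extension is always ordinally efficient and envy-free, and it is weakly strategy-proof whenever every object has a minimum quota of at least $1+\sqrt2$, so integer quotas of three suffice. The threshold does not depend on the other constraints or on the numbers of agents and objects. Quotas of $(1+\sqrt2)s$ give the same protection against coalitions of $s$ agents. Agents may also have publicly known types, in which case envy-freeness and the quotas apply within each type. The constant $1+\sqrt2$ is exact for our mechanism. No constant works for the constrained eating algorithm or for the uniform-budget equilibrium, and no constant below one works for any mechanism.
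\end{abstract}

\section{Introduction}

We study the random assignment of students to projects when students report only rankings and money cannot be used. The Probabilistic Serial (PS) mechanism of \cite{BM} lets all students eat probability shares of their favourite available projects at the same speed. It meets three goals. It is \textit{ordinally efficient}: no other feasible assignment stochastically dominates its outcome. It is \textit{envy-free}: each student's lottery stochastically dominates, for her, the lottery of anyone else. It is \textit{weakly strategy-proof}: no false report yields a lottery that strictly dominates the truthful one.

\cite{Bojko} shows that the three goals can still be met when projects have integer lower and upper quotas. His main theorem is that his Probabilistic Serial mechanism under Lower Quotas (PSLQ) is weakly strategy-proof, and he asks what can be done under further constraints. Such constraints are common. Projects draw on a shared budget at different costs per student, enrolments have to respect ratios, and some projects are open only to students on certain degree programmes. In full generality the answer is negative. No mechanism meets the three goals under all distributional constraints \citep{ASS}, or even under all non-integer quotas \citep{Bojko}.

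We show that these impossibilities disappear when each project must take a few students. Call the expected number of students at a project its \textit{load}, and let the feasible load vectors form an arbitrary closed convex set. We define the Logarithmic Serial (LS) mechanism on this domain. It is ordinally efficient and envy-free, and it equals PSLQ on Bojko's markets, so it inherits his theorem there. Our main result, Theorem~\ref{th:main}, is the following.

\begin{quote}
\textit{If every project has a lower quota of at least $1+\sqrt2$, then LS is weakly strategy-proof, whatever other convex constraints are placed on the loads. With lower quotas of at least $(1+\sqrt2)s$, the same holds for coalitions of up to $s$ students.}
\end{quote}

No integrality, submodularity or large-market assumption is involved. The theorem also allows publicly known types of students, with constraints across types and with prerequisites. Envy-freeness is then required within types, as in \cite{ASS}, and the lower quota is needed for each type at each project open to it.

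Under LS, students eat as they do under PS, but the times at which projects close are chosen differently. A project that closes at time $t$ is given the price $\log(1/t)$, and the resulting loads must maximise revenue over the feasible set. This is the equilibrium of \cite{Nguyen} with exponentially distributed budgets in place of uniform ones. The choice of distribution matters for incentives: under uniform budgets weak strategy-proofness can fail however large the lower quotas are. The same is true of the usual eating algorithm for constrained problems.

Some lower quota is necessary, since for each $L<1$ there is a market with lower quotas $L$ in which no mechanism meets the three goals. The constant $1+\sqrt2$ cannot be reduced for LS. Moreover, no continuously differentiable convex price schedule with negative slope works with lower quotas of two. We do not know whether a mechanism of a different kind works with lower quotas of one or two.

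Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:LS} presents the mechanism and the main theorem. Section~\ref{sec:limits} contains the lower bounds and Section~\ref{sec:concl} concludes. Proofs are in the appendices.

\section{Related Literature}\label{sec:lit}

Weak strategy-proofness of PS was proved by \cite{BM} for fixed supplies and by \cite{FSZ} for matroidal supplies. For integer lower and upper quotas it was proved by \cite{Bojko} and later by \cite{ST}. In each case the feasible loads are described by an integral polymatroid. For divisible goods in fixed supply and lexicographic preferences, \cite{SV} show that eating resists individuals and coalitions whose demand does not exceed the supply of any good. In that setting \cite{SS} characterise the supplies for which efficiency, envy-freeness and strategy-proofness are compatible.

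The eating algorithm has been adapted to wider classes of constraints by \cite{BCKM}, \cite{ASS}, \cite{Bal} and \cite{AB}. The last three versions remain ordinally efficient but are not weakly strategy-proof in general.

Our mechanism belongs to the pseudo-market tradition of \cite{HZ} and \cite{EMZ}. The use of random budgets to obtain ordinally efficient and envy-free lotteries from rankings is developed by \cite{NTV}. The paper closest to ours is \cite{Nguyen}, who combines uniformly distributed budgets with a revenue-maximising planner. For downward-closed polytopes he shows that the equilibrium assignment exists, is unique, and is ordinally efficient and envy-free, and that it agrees with eating on polymatroids. Propositions~\ref{prop:exist}, \ref{prop:pslq} and~\ref{prop:eff} below are the counterparts of these facts in our model, and we claim little novelty for them.

On incentives, \cite{KM} prove that truth-telling is dominant in PS for a given utility function once capacities are large. \cite{Nguyen} finds the sharp form of this result for integral polymatroids. He extends it to polytopes whose edges satisfy a geometric condition, after scaling by a factor that may depend on the polytope and the utility function. Our contribution is a guarantee that is uniform over the constraints. The threshold for weak strategy-proofness is an absolute constant, and the threshold for dominance of truth-telling (Proposition~\ref{prop:cardinal}) depends on the utility function alone.

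\section{The model}\label{sec:model}

Let $N=\{1,\dots,n\}$ be a set of students and $P$ a set of $k$ projects. Each student has a publicly known type $\theta$, and there are $n_\theta\ge1$ students of type $\theta$. The set $P$ is partitioned into non-empty sets $P_\theta$. A student $i$ of type $\theta$ must receive one project from $P_\theta$ and has a strict ranking $\succ_i$ of this set. An actual project that is open to several types is represented by one copy for each of them. The reader may keep in mind the case of one type, as in \cite{Bojko}; all our negative results use only one type.

A random assignment $R=[r_{ip}]$ gives each student $i$ a probability distribution $R_i$ on the projects of her type. We view $R_i$ as a vector in $\mathbb R^P$. The \textit{load vector} of $R$ is $x=\sum_iR_i$. We write $x(Q)=\sum_{p\in Q}x_p$ and $(z)_+=\max\{z,0\}$, and we apply scalar functions to vectors coordinatewise.

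A \textit{market} consists of the students, the projects, and a non-empty closed convex set
\[
K\subseteq\{x\in\mathbb R^P_{\ge0}: x(P_\theta)=n_\theta\text{ for all }\theta\}.
\]
An assignment is \textit{feasible} if its load vector lies in $K$. Projects whose load is zero throughout $K$ are deleted, so by convexity $K$ contains a strictly positive vector. The market has \textit{lower quotas of at least $L$} if $x_p\ge L$ for all $x\in K$ and $p\in P$. Bojko's markets have one type and $K=\{x: l\le x\le u,\ x(P)=n\}$ for integer vectors $l$ and $u$.

The constraints thus apply to expected loads. By \cite{BCKM}, every random assignment is a lottery over deterministic assignments in which each load is rounded up or down. Integer quotas on individual projects can therefore be met in every realisation, while general constraints are met in expectation.

\subsection{Efficiency, fairness and incentives}

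For lotteries $r$ and $r'$, write $r'\ sd(\succ_i)\ r$ if $r'(Q)\ge r(Q)$ for every upper contour set $Q$ of $\succ_i$. The dominance is \textit{strict} if also $r'\ne r$. A feasible assignment $R$ is \textit{ordinally efficient} if no feasible $R'\neq R$ satisfies $R_i'\ sd(\succ_i)\ R_i$ for all $i$. It is \textit{envy-free} if $R_i\ sd(\succ_i)\ R_j$ whenever $i$ and $j$ have the same type.

A mechanism $\Phi$ for a market maps profiles of rankings to feasible assignments. It is ordinally efficient, or envy-free, if all its outcomes are. It is \textit{weakly $s$-strategy-proof} if, for every profile $\succ$, every coalition $S$ of at most $s$ students, and every profile $\succ'$ that agrees with $\succ$ outside $S$,
\[
\Phi_i(\succ')\ sd(\succ_i)\ \Phi_i(\succ)\text{ for all }i\in S
\quad\Longrightarrow\quad
\Phi_i(\succ')=\Phi_i(\succ)\text{ for all }i\in S.
\]
The case $s=1$ is \textit{weak strategy-proofness}.

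\section{The Logarithmic Serial mechanism}\label{sec:LS}

\subsection{Eating and prices}

In a market with one type, the natural extension of PSLQ is the \textit{constrained eating algorithm} \citep{ASS,Bal,AB}. At each time $\tau\in[0,1)$, every student eats her best available project at unit speed. If $x^\tau$ is the vector of amounts eaten so far, project $p$ is available when some $y\in K$ satisfies $y\ge x^\tau$ and $y_p>x^\tau_p$. Lower quotas do not protect this algorithm from manipulation.

\begin{Ex}\label{ex:eating}
Let $L\ge1$ be an integer and $n=6L+2$. Projects $a,b,c,d$ have lower quotas $L$, and we also require $x_b+x_c=2L+1$ and $x_a-L=4L(x_b-L)$. Then
\[
K=\Big\{(L+4Lz,\ L+z,\ L+1-z,\ 3L+1-4Lz):\ 0\le z\le\tfrac{2L+1}{4L}\Big\}.
\]
Projects $a$, $b$ and $c$ are the first choices of $2L$, $2L$ and $2L+2$ students, respectively. The last two groups rank $d$ second. Student 1 belongs to the first group and ranks $a\succ_1b\succ_1c\succ_1d$.

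Under truthful reports, everyone eats her first choice until time $1/2$. At that point only $z=0$ remains possible, so $a$, $b$ and $c$ close. Student 1 receives $(1/2,0,0,1/2)$.

Suppose she swaps $a$ and $b$ in her report. Then $b$ and $c$ close at time $\tau=\frac{2L+1}{4L+3}<\frac12$, which fixes $z=\frac{L+1}{4L+3}>\frac14$. The final load of $a$ therefore exceeds $2L$. At most $2L$ students eat $a$ while $d$ is available, so $a$ outlasts $d$ and stays available until time 1. Student 1 receives $(1-\tau,\tau,0,0)$, which strictly dominates her truthful lottery.
\end{Ex}

In the example, a contest over a fraction of a seat at $b$ and $c$ decides many seats at $a$ and $d$. Prices allow the mechanism to weigh such effects by their size.

A \textit{closing vector} is a vector $t\in(0,1]^P$ with $\max_{p\in P_\theta}t_p=1$ for each type $\theta$. Project $p$ is open during $[0,t_p)$. A student with ranking $p_1\succ_i\dots\succ_ip_m$ who always eats her best open project obtains the lottery $d(\succ_i,t)$ given by
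\begin{equation}\label{eq:demand}
d_{p_j}(\succ_i,t)=M_j-M_{j-1},\qquad M_j=\max\{t_{p_1},\dots,t_{p_j}\},\quad M_0=0.
\end{equation}

\begin{Def}
A \textit{schedule} is a concave, continuously differentiable function $g:(0,1]\to\mathbb R$ with $g'>0$ on $(0,1]$. A \textit{$g$-equilibrium} at the profile $\succ$ is a feasible assignment $R$ together with a closing vector $t$ such that
\begin{enumerate}
\item $R_i=d(\succ_i,t)$ for every student $i$;
\item the load vector of $R$ minimises $\ip{g(t)}{y}$ over $y\in K$.
\end{enumerate}
\end{Def}

The second condition says that the loads maximise revenue at the prices $g(1)-g(t_p)$. The first says that each student buys her best affordable project with the budget $g(1)-g(\tau)$, where $\tau$ is uniform on $(0,1)$. The schedule $g(\tau)=\tau$ gives the uniform budgets of \cite{Nguyen}.\footnote{With one type and a polytope $K$, an equilibrium for this schedule is an equilibrium in his sense for the downward closure of $K$, with all projects acceptable.} The schedule $g=\log$ gives exponential budgets.

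\begin{Prop}\label{prop:exist}
In every market and at every profile, a $\log$-equilibrium exists. For every schedule $g$, any two $g$-equilibria at the same profile have the same assignment.
\end{Prop}
\begin{proof}Appendix~\ref{app:exist}.\end{proof}

\begin{Def}
The \textit{Logarithmic Serial mechanism} selects at each profile $\succ$ the $\log$-equilibrium assignment, denoted by $LS(\succ)$.
\end{Def}

The mechanism extends PSLQ. Recall that a \textit{base polytope} is a set of the form
\[
\{x\ge0: x(Q)\le\rho(Q)\text{ for all }Q\subseteq P,\ x(P)=\rho(P)\},
\]
where $\rho$ is monotone and submodular and $\rho(\emptyset)=0$.

\begin{Prop}\label{prop:pslq}
If there is one type and $K$ is a base polytope, LS coincides with the constrained eating algorithm. In particular, it coincides with PSLQ when $K$ is given by lower and upper quotas on individual projects.
\end{Prop}
\begin{proof}Appendix~\ref{app:pslq}.\end{proof}

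\subsection{Ordinal efficiency and envy-freeness}

These two properties need no lower quotas.

\begin{Prop}\label{prop:eff}
In every market, LS is ordinally efficient and envy-free.
\end{Prop}
\begin{proof}Appendix~\ref{app:eff}.\end{proof}

\subsection{Weak strategy-proofness}

We now state the main result.

\begin{Th}\label{th:main}
Let $s\ge1$ be an integer. In every market with lower quotas of at least $(1+\sqrt2)s$, LS is weakly $s$-strategy-proof. In particular, in every market with lower quotas of at least three, LS is ordinally efficient, envy-free and weakly strategy-proof.
\end{Th}
\begin{proof}Appendix~\ref{app:main}.\end{proof}

The proof uses the quotas only to bound the loads of the truthful outcome. The conclusion therefore holds in any market at each profile where all loads of $LS(\succ)$ are at least $(1+\sqrt2)s$.

The argument for one manipulator runs as follows. Let her report change the closing vector from $t$ to $t'$ and the loads from $x$ to $x'$, and put $h=\log t'-\log t$. Revenue maximisation gives $\ip{h}{x'-x}\le0$, and nothing else about the shape of $K$ is used. As in \cite{Nguyen}, we split $x'-x$ into the response of truthful students to the new prices and the distortion caused by the false report. We show that the response contributes at least $\sum_px_p(e^{h_p}-1-h_p)$ to $\ip{h}{x'-x}$. Each project thus resists a change in its price in proportion to its load, however the other prices move. If the manipulator's new lottery dominates her old one, the distortion is limited by the delays in closing times. We show that it then offsets less than $(1+\sqrt2)\sum_p(e^{h_p}-1-h_p)$, unless $h=0$. Hence $h=0$, and she gains nothing.

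The first of these estimates also bounds gains in expected utility. Consider a student with at least two projects and with utilities $v_1>\dots>v_m$ for them. Let $U=v_1-v_m$ and $\gamma=\min_{j<m}(v_j-v_{j+1})$.

\begin{Prop}\label{prop:cardinal}
In every market with lower quotas of at least $L>1$, a unilateral misreport under LS raises this student's expected utility by at most
\[
\Big(\frac{(1+\sqrt3)\,U}{L}-\gamma\Big)_+ .
\]
In particular, truth-telling is weakly dominant for her if $L\ge(1+\sqrt3)U/\gamma$.
\end{Prop}
\begin{proof}Appendix~\ref{app:cardinal}.\end{proof}

\section{Smaller quotas and other schedules}\label{sec:limits}

The next result shows that the constant in Theorem~\ref{th:main} is exact, that no schedule improves on integer quotas of three, and that uniform budgets admit no constant at all.

\begin{Prop}\label{prop:tight}
In each of the following cases there is a market with one type and lower quotas of at least $L$ in which no mechanism that selects $g$-equilibria is weakly strategy-proof:
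\begin{enumerate}
\item $g=\log$ and $0<L<1+\sqrt2$;
\item $g$ is any schedule and $L=2$;
\item $g(\tau)=\tau$ and $L$ is any positive number.
\end{enumerate}
In each case $K$ can be taken to be a line segment.
\end{Prop}
\begin{proof}Appendix~\ref{app:tight}.\end{proof}

Replacing each student by $s$ copies and $K$ by $sK$ preserves equilibrium closing vectors. The first case therefore shows that the bound $(1+\sqrt2)s$ is exact for LS for every $s$.

Finally, lower quotas below one are insufficient for every mechanism. \cite{Bojko} gives an impossibility with two students and three loads equal to $2/3$. The following result raises the loads to any value below one. Compare \cite{SS}, who require the stronger lexicographic form of strategy-proofness.

\begin{Prop}\label{prop:imposs}
For every $n\ge3$ there is a market with one type, $n$ students, four projects and lower quotas of at least $n/(n+1)$ in which no mechanism is ordinally efficient, envy-free and weakly strategy-proof.
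\end{Prop}
\begin{proof}Appendix~\ref{app:imposs}.\end{proof}

\section{Conclusion}\label{sec:concl}

Minimum quotas are usually treated as an obstacle that a mechanism has to accommodate. We have shown that they also support truthful reporting. Once each project must take three students of each eligible type, any convex constraints can be imposed on expected loads while keeping ordinal efficiency, envy-freeness within types and weak strategy-proofness.

Let $L^*$ be the infimum of the numbers $L$ such that every market with lower quotas of at least $L$ admits a mechanism with these properties. Our results give $1\le L^*\le1+\sqrt2$, and its exact value remains open. We have also not addressed the computation of LS, or non-convex requirements such as allowing a project to close when it misses its minimum.

\appendix

\section*{Proofs}

When a student's true ranking is fixed, we label the projects of her type $1,\dots,m$ from best to worst. We write $M_j$ and $M_j'$ for the running maxima in \eqref{eq:demand} of closing vectors $t$ and $t'$, so that $M_m=M_m'=1$. Three facts are used repeatedly. First,
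\begin{equation}\label{eq:record}\tag{F1}
t_j\le M_j,\quad\text{with equality if }d_j(\succ_i,t)>0.
\end{equation}
Second, a student eats from a non-empty set $Q$ only while some project in $Q$ is open. Hence for any ranking $\succ_i'$,
\begin{equation}\label{eq:menu}\tag{F2}
\sum_{p\in Q}d_p(\succ_i',t)\le\max_{p\in Q}t_p .
\end{equation}
Third, let $(R,t)$ and $(R',t')$ be $g$-equilibria of one market, possibly at different profiles, with load vectors $x$ and $x'$. Then $\ip{g(t)}{x'-x}\ge0\ge\ip{g(t')}{x'-x}$, and so
\begin{equation}\label{eq:supply}\tag{F3}
\ip{g(t')-g(t)}{x'-x}\le0 .
\end{equation}

\section{Proposition~\ref{prop:exist}}\label{app:exist}

\subsubsection*{Existence}

\begin{proof}
Let $V=\{\pi\in\mathbb R^P:\pi(P_\theta)=0\text{ for all }\theta\}$. For $\pi\in V$ define a closing vector by
\[
t_p(\pi)=\exp\Big(\min_{q\in P_\theta}\pi_q-\pi_p\Big)\qquad(p\in P_\theta),
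\]
and put $x(\pi)=\sum_id(\succ_i,t(\pi))$. This is a continuous function of $\pi$. The vectors $\pi$ and $-\log t(\pi)$ differ by a constant on each $P_\theta$, so they have the same inner product with any element of $V$.

Fix a strictly positive $y^\circ\in K$. Let $B$ be the closed Euclidean ball in $V$ with centre $0$ and radius $\beta=n\sqrt k/\min_py^\circ_p$. The correspondence
\[
(\pi,y)\ \mapsto\ \argmax_{\pi'\in B}\ip{\pi'}{x(\pi)-y}\ \times\ \argmax_{y'\in K}\ip{\pi}{y'}
\]
on $B\times K$ has a closed graph and non-empty convex values. By Kakutani's theorem it has a fixed point $(\pi,y)$. If $x(\pi)=y$, then $t=t(\pi)$ and the associated demands form a $\log$-equilibrium.

Suppose instead that $z=x(\pi)-y\ne0$. Since $z\in V$, we have $\pi=\beta z/\|z\|$. Therefore $\ip{\pi}{x(\pi)}>\ip{\pi}{y}\ge\ip{\pi}{y^\circ}$. A student eats $p$ only at times $\tau<t_p$, so
\[
\ip{-\log t}{y^\circ}<\ip{-\log t}{x(\pi)}\le n\int_0^1(-\log\tau)\,d\tau=n .
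\]
On the other hand, some coordinate of $\pi$ has absolute value at least $\beta/\sqrt k$. The coordinates of its type sum to zero, so their range is at least $\beta/\sqrt k$. Thus some coordinate of the non-negative vector $-\log t$ is at least $\beta/\sqrt k$. This gives $\ip{-\log t}{y^\circ}\ge n$, a contradiction.
\end{proof}

\subsubsection*{Uniqueness}

\begin{proof}
Let $(R,t)$ and $(R',t')$ be $g$-equilibria at the same profile. Fix a student, and let $r$ and $r'$ be her two lotteries. Put $A_j=g(M_j)-g(t_j)$ and $A_j'=g(M_j')-g(t_j')$. By \eqref{eq:record} these numbers are non-negative and $A_jr_j=A_j'r_j'=0$. Hence $(A_j-A_j')(r_j'-r_j)\ge0$, that is,
\[
\big(g(t_j')-g(t_j)\big)(r_j'-r_j)\ge\big(g(M_j')-g(M_j)\big)(r_j'-r_j).
\]
Let $D_j=M_j'-M_j$ and $c_j=\int_0^1g'\big((1-z)M_j+zM_j'\big)\,dz$. The right-hand side equals $c_jD_j(D_j-D_{j-1})$. The numbers $c_j$ are positive, and they are non-increasing in $j$ because $g$ is concave. Since $D_0=D_m=0$, summing over $j$ gives
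\[
\ip{g(t')-g(t)}{r'-r}\ge\frac12\sum_{j=1}^mc_j(r_j'-r_j)^2+\frac12\sum_{j=1}^{m-1}(c_j-c_{j+1})D_j^2 .
\]
This is non-negative, and positive unless $r=r'$. Summing over students and using \eqref{eq:supply}, we obtain $R=R'$.
\end{proof}

\section{Proposition~\ref{prop:pslq}}\label{app:pslq}

\begin{proof}
Let $K$ be the base polytope of $\rho$. We use two standard facts about a vector $x\ge0$ satisfying $x(Q)\le\rho(Q)$ for all $Q$ \citep{Fuj}. Some point of $K$ dominates $x$ coordinatewise. Also, the \textit{tight} sets, those with $x(Q)=\rho(Q)$, are closed under union. It follows that in the constrained eating algorithm, the unavailable projects at time $\tau$ form the largest tight set $Z(\tau)$ of $x^\tau$.

Let $t_p$ be the first time at which $p\in Z(\tau)$. No non-empty set is tight at time 0, because $K$ contains a strictly positive vector. The set $P$ first becomes tight at time 1. Hence $t$ is a closing vector, and student $i$ receives $d(\succ_i,t)$. For every $y\in K$,
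\[
\ip{-\log t}{y}=\int_0^1y(Z(\tau))\,\frac{d\tau}{\tau}\le\int_0^1\rho(Z(\tau))\,\frac{d\tau}{\tau}.
\]
Tight sets stay tight, so equality holds for the final load vector. The outcome of the algorithm is therefore a $\log$-equilibrium.

For lower and upper quotas, $K$ is the base polytope of
\[
\rho(Q)=l(Q)+\min\{u(Q)-l(Q),\ n-l(P)\}.
\]
Here $p$ is available exactly when $x_p^\tau<l_p$, or when $x^\tau_p<u_p$ and $n(1-\tau)>\sum_q(l_q-x^\tau_q)_+$. This is the rule that defines PSLQ in \cite{Bojko}.
\end{proof}

\section{Proposition~\ref{prop:eff}}\label{app:eff}

Let $(R,t)$ be a $\log$-equilibrium at $\succ$, with load vector $x$.

\subsubsection*{LS is ordinally efficient}

\begin{proof}
Suppose that a feasible $R'\ne R$, with load vector $x'$, dominates $R$ for every student. Fix a student with lotteries $r$ and $r'$, and put $C_j=\sum_{q\le j}(r_q'-r_q)\ge0$. By \eqref{eq:record} and summation by parts,
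\[
\ip{\log t}{r-r'}\ge\sum_{j=1}^m(r_j-r_j')\log M_j=\sum_{j=1}^{m-1}C_j(\log M_{j+1}-\log M_j)\ge0 .
\]
If $r'\ne r$, take the largest $j$ with $C_j>0$. Then $j<m$ and $r_{j+1}=r_{j+1}'+C_j>0$. So $M_{j+1}>M_j$, and the last inequality is strict. Summing over students gives $\ip{\log t}{x'}<\ip{\log t}{x}$, which contradicts the definition of equilibrium.
\end{proof}

\subsubsection*{LS is envy-free}

\begin{proof}
Let $i$ and $j$ have the same type, and let $Q$ be an upper contour set of $\succ_i$. By \eqref{eq:demand} and \eqref{eq:menu}, $R_i(Q)=\max_{p\in Q}t_p\ge R_j(Q)$.
\end{proof}

\section{Theorem~\ref{th:main}}\label{app:main}

Let $\lambda=1+\sqrt2$, so that $\lambda^2=2\lambda+1$. Let
\[
\psi(z)=e^z-1-z .
\]
Then $\psi(z)>0$ for $z\ne0$, and $\psi(z)>z^2/2$ for $z>0$. Throughout this appendix, $t$ and $t'$ are closing vectors and $h=\log t'-\log t$.

The first lemma bounds the response of a truthful student to a change in closing times.

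\begin{Lemma}\label{lem:response}
Let $r=d(\succ_i,t)$ and $\hat r=d(\succ_i,t')$. Then $\ip{h}{\hat r-r}\ge\sum_pr_p\psi(h_p)$.
\end{Lemma}

\begin{proof}
The claim is equivalent to $\sum_j\big[\hat r_jh_j-r_j(e^{h_j}-1)\big]\ge0$. Put $H_j=\log(M_j'/M_j)$ for $j\ge1$. By \eqref{eq:record}, $h_j\ge H_j$ if $\hat r_j>0$, and $h_j\le H_j$ if $r_j>0$.

Define $F_j(z)=M_j'z-M_j(e^z-1)$. Then $F_0=0$, and for $j\ge1$ the concave function $F_j$ attains its maximum at $H_j$. Therefore
\begin{align*}
\hat r_jh_j-r_j(e^{h_j}-1)&\ge\hat r_jH_j-r_j(e^{H_j}-1)\\
&=F_j(H_j)-F_{j-1}(H_j)\ \ge\ \max F_j-\max F_{j-1}.
\end{align*}
The sum of the last expression over $j$ is $\max F_m$. This is zero, because $F_m=-\psi$.
\end{proof}

\begin{Lemma}\label{lem:master}
Let $(R,t)$ and $(R',t')$ be $\log$-equilibria at profiles $\succ$ and $\succ'$ that agree outside $S$. Let $x$ be the load vector of $R$, and let $\hat R_i=d(\succ_i,t')$. Then
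\[
\sum_px_p\psi(h_p)\le\sum_{i\in S}\ip{h}{\hat R_i-R_i'} .
\]
\end{Lemma}

\begin{proof}
Let $x'$ be the load vector of $R'$. We have $\hat R_i=R_i'$ for $i\notin S$. Summing Lemma~\ref{lem:response} over all students gives
\[
\sum_px_p\psi(h_p)\le\sum_{i\in N}\ip{h}{\hat R_i-R_i}=\ip{h}{x'-x}+\sum_{i\in S}\ip{h}{\hat R_i-R_i'} .
\]
Now apply \eqref{eq:supply}.
\end{proof}

To bound the right-hand side, we use the function
\[
\varphi(w)=w+(1-w)\log(1-w)=\sum_{j\ge2}\frac{w^j}{j(j-1)},\qquad0\le w\le1,
\]
with $\varphi(1)=1$. The series shows that $\varphi$ is increasing and superadditive, that $\varphi(w)\le w^2$, and that $\varphi(w/L)\le\varphi(w)/L^2$ for $L\ge1$.

\begin{Lemma}\label{lem:young}
Let $L>1$ and $Q\subseteq P$. Let $(\omega_p)_{p\in Q}$ be non-negative numbers whose sum is at most $w\le1$. Then
\[
-\sum_{p\in Q}\omega_ph_p\le L\sum_{p\in Q}\psi(h_p)+\frac{\varphi(w)}{L}.
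\]
\end{Lemma}

\begin{proof}
For $0\le\omega<1$, the function $z\mapsto-\omega z-\psi(z)$ is maximised at $z=\log(1-\omega)$, where it equals $\varphi(\omega)$. Taking $\omega=\omega_p/L$ gives
\[
-\omega_ph_p\le L\psi(h_p)+L\varphi(\omega_p/L)\le L\psi(h_p)+\varphi(\omega_p)/L .
\]
Sum over $p\in Q$, and use that $\varphi$ is superadditive and increasing.
\end{proof}

The next lemma is the only step that uses the assumption that the manipulator's new lottery dominates her old one.

\begin{Lemma}\label{lem:manip}
Let $r=d(\succ_i,t)$, $\hat r=d(\succ_i,t')$ and $r'=d(\succ_i',t')$. If $r'\ sd(\succ_i)\ r$ and $h\ne0$, then
\[
\ip{h}{\hat r-r'}<\lambda\sum_{p\in P}\psi(h_p).
\]
\end{Lemma}

\begin{proof}
Label the projects according to $\succ_i$, and put
\[
w_j=\sum_{q\le j}(\hat r_q-r_q')=M_j'-\sum_{q\le j}r_q',\qquad w_0=0 .
\]
By \eqref{eq:menu}, $w_j\ge0$. By dominance, $w_j\le M_j'-M_j$.

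Call an index $a$ a \textit{record} if $\hat r_a>0$. The index 1 is a record. For a record $a$, \eqref{eq:record} gives
\[
0\le w_a\le M_a'-M_a\le t_a'-t_a=t_a'(1-e^{-h_a}).
\]
Since $0<t_a'\le1$, it follows that
\begin{equation}\label{eq:w}
h_a\ge0\quad\text{and}\quad w_a\le1-e^{-h_a}\le h_a .
\end{equation}
Consequently,
\begin{equation}\label{eq:phi}
\varphi(w_a)\le\varphi(1-e^{-h_a})=\int_0^{h_a}ze^{-z}\,dz\le\frac{h_a^2}{2}.
\end{equation}

Let $B_a$ be the set of indices after $a$ and before the next record, or all indices after $a$ if $a$ is the last record. The sets $\{a\}\cup B_a$ partition $\{1,\dots,m\}$. We have $\hat r_b=0$ for $b\in B_a$, so the non-negativity of the numbers $w_j$ implies $r'(B_a)\le w_a$. By Lemma~\ref{lem:young}, \eqref{eq:w} and \eqref{eq:phi}, the contribution of $\{a\}\cup B_a$ to $\ip{h}{\hat r-r'}$ is
\begin{align*}
h_a(w_a-w_{a-1})-\sum_{b\in B_a}r_b'h_b
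&\le h_aw_a+\frac{\varphi(w_a)}{\lambda}+\lambda\sum_{b\in B_a}\psi(h_b)\\
&\le\Big(1+\frac1{2\lambda}\Big)h_a^2+\lambda\sum_{b\in B_a}\psi(h_b)\\
&\le\lambda\psi(h_a)+\lambda\sum_{b\in B_a}\psi(h_b).
\end{align*}
The last step uses $1+\frac1{2\lambda}=\frac\lambda2$, and it is strict if $h_a>0$.

Summing over records proves the lemma when some record has $h_a>0$. Otherwise $w_a=0$ at every record, by \eqref{eq:w}. From a record up to the next one, $w_j$ is non-negative and does not increase, so all $w_j$ vanish. Then $\hat r=r'$, and the left-hand side of the claim is zero. The right-hand side is positive because $h\ne0$.
\end{proof}

\subsubsection*{LS is weakly $s$-strategy-proof}

\begin{proof}
Let $1\le|S|\le s$, and let $\succ'$ agree with $\succ$ outside $S$. Take $\log$-equilibria $(R,t)$ at $\succ$ and $(R',t')$ at $\succ'$. Suppose that $R_i'\ sd(\succ_i)\ R_i$ for all $i\in S$. The loads of $R$ satisfy $x_p\ge\lambda s$. If $h\ne0$, Lemmas~\ref{lem:master} and~\ref{lem:manip} give
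\[
\lambda s\sum_p\psi(h_p)\le\sum_px_p\psi(h_p)\le\sum_{i\in S}\ip{h}{\hat R_i-R_i'}<\lambda|S|\sum_p\psi(h_p),
\]
which is impossible. Hence $t'=t$. By \eqref{eq:demand} and \eqref{eq:menu}, $R_i\ sd(\succ_i)\ R_i'$ for each $i\in S$. The two lotteries dominate each other, so $R_i'=R_i$.
\end{proof}

\section{Proposition~\ref{prop:cardinal}}\label{app:cardinal}

\begin{proof}
Let $t$ and $t'$ be equilibrium closing vectors before and after the misreport of student $i$. Define $h$, $r$, $\hat r$, $r'$ and $w_j$ as in Appendix~\ref{app:main}. We no longer assume dominance, but $w_j\ge0$ still holds by \eqref{eq:menu}. Put
\[
H=\max_ph_p,\qquad\Delta=\sum_p(\hat r_p-r_p')_+=\sum_p(r_p'-\hat r_p)_+\le1 .
\]
We have $H\ge0$, because some $t_p'$ equals 1. Let $Q=\{p:h_p<0\}$. Lemma~\ref{lem:master}, and then Lemma~\ref{lem:young} with $\omega_p=(r_p'-\hat r_p)_+$, give
\[
L\psi(H)+L\sum_{p\in Q}\psi(h_p)\le\ip{h}{\hat r-r'}\le H\Delta-\sum_{p\in Q}\omega_ph_p\le H\Delta+L\sum_{p\in Q}\psi(h_p)+\frac{\Delta^2}{L}.
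\]
Since $\psi(H)\ge H^2/2$, we obtain $(LH)^2\le2LH\Delta+2\Delta^2$. Hence $LH\le(1+\sqrt3)\Delta$.

For every $p$ we have $t_p'-t_p=t_p'(1-e^{-h_p})\le H$, so $M_j'-M_j\le H$ for every $j$. Also $\Delta=\sum_j(w_j-w_{j-1})_+\le\sum_{j<m}w_j$, as $w_m=0$. By summation by parts, the student's gain is
\[
\sum_{j<m}(v_j-v_{j+1})(M_j'-M_j-w_j)\le UH-\gamma\Delta\le\Delta\Big(\frac{(1+\sqrt3)U}{L}-\gamma\Big).
\]
The result follows because $0\le\Delta\le1$.
\end{proof}

\section{Proposition~\ref{prop:tight}}\label{app:tight}

All three cases come from one construction. The projects form two long chains, and the manipulator makes a short detour from the first chain to the second at each step.

\begin{Lemma}\label{lem:chains}
Let $g$ be a schedule and let $L,\nu>0$. For $z\in[0,1]$ let $A(z)=A_0+A_1z$ and $T(z)=1-\eta(1-z)$, where $A_0>0$ is rational, $A_1\ge0$ is an integer and $0<\eta\le1$. Suppose that $(AT)'>L$ on $(0,1)$. Suppose also that some continuously differentiable $f\ge0$ with compact support in $(0,1)$ satisfies
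\[
I=\int_0^1g'(T(z))\Big[(1+\nu^2)f(z)\,(Af)'(z)-(1+\nu)f(z)^2\Big]dz<0 .
\]
Then there is a market with one type, with lower quotas of at least $L$ and with $K$ a line segment, in which no mechanism that selects $g$-equilibria is weakly strategy-proof.
\end{Lemma}

\begin{proof}
Take a large integer $m$ with $mA_0$ an integer. Put $n_j=mA(j/m)$, $T_j=T(j/m)$ and $f_j=f(j/m)$, with $f$ extended by zero. The $n_j$ are non-decreasing integers. For large $m$ we have $f_0=f_1=f_m=f_{m+1}=0$, while some $f_j$ is positive.

\smallskip
\textbf{Step 1: Projects and closing times.} The projects are $a_1,\dots,a_m$ and $b_1,\dots,b_m$. For small $\varepsilon>0$ define
\[
t_{a_j}=T_j,\qquad t'_{a_j}=T_j+\varepsilon f_j,\qquad t'_{b_j}=T_j+\varepsilon(f_j+f_{j+1}),\qquad t_{b_j}=t'_{b_j}+\varepsilon\nu f_j .
\]
Under both vectors, $a_j$ closes no later than $b_j$, project $b_j$ closes strictly before $a_{j+1}$, and $a_m$ and $b_m$ close at time 1.

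\smallskip
\textbf{Step 2: The other students.} There are $n_1$ students with first choice $a_1$, and $n_j-n_{j-1}$ with first choice $a_j$ for $j\ge2$. A student with first choice $a_j$ ranks $a_j,a_{j+1},\dots,a_m$ at the top, in this order. At $t$ these students demand $n_1t_{a_1}$ of $a_1$ and $n_jt_{a_j}-n_{j-1}t_{a_{j-1}}$ of $a_j$ for $j\ge2$, and similarly at $t'$. A second group is defined in the same way for $b_1,\dots,b_m$.

As $\varepsilon\to0$, the demand for $a_j$ or $b_j$ tends to a limit of at least
\[
m\big[(AT)(j/m)-(AT)((j-1)/m)\big]>L .
\]
For small $\varepsilon$, the demand for every project therefore exceeds $L$ under both closing vectors.

\smallskip
\textbf{Step 3: The manipulator.} One further student has the true ranking
\[
a_1,\ a_2,\ b_1,\ a_3,\ b_2,\ \dots,\ a_m,\ b_{m-1},\ b_m
\]
and the false report $a_1,b_1,a_2,b_2,\dots,a_m,b_m$. With her true ranking at $t$ she eats only the projects $a_j$. With the false report at $t'$, her share of $a_j$ is lower by $\varepsilon f_{j-1}$ and her share of $b_j$ is $\varepsilon f_{j+1}$. Along her true ranking, the cumulative change is $0$ at each $a_j$ and $\varepsilon f_{j+1}$ at each $b_j$. The second lottery thus strictly dominates the first.

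Let $x$ be total demand at $t$ under truthful reports, and let $x'$ be total demand at $t'$ when she misreports. With $\delta_j=n_jf_j-n_{j-1}f_{j-1}$,
\[
x'_{a_j}-x_{a_j}=\varepsilon(\delta_j-f_{j-1}),\qquad x'_{b_j}-x_{b_j}=\varepsilon(f_{j+1}-\nu\delta_j).
\]
For fixed $m$ and $\varepsilon\to0$, the quantity $E=\ip{g(t')-g(t)}{x'-x}$ therefore satisfies
\[
\frac{E}{m\varepsilon^2}\ \longrightarrow\ \frac1m\sum_{j=1}^mg'(T_j)f_j\big[(1+\nu^2)\delta_j-f_{j-1}-\nu f_{j+1}\big].
\]
We have $\delta_j=m[(Af)(j/m)-(Af)((j-1)/m)]$, so the right-hand side tends to $I<0$ as $m\to\infty$. Fix $m$ large and then $\varepsilon$ small, so that $E<0$ and the claims in Steps 1 and 2 hold.

\smallskip
\textbf{Step 4: The feasible set.} Let $\xi=\ip{g(t)}{x'-x}/\big(g(1)-g(\tfrac12)\big)$. Add a project $c$, which all the students above rank last. Add $J$ students who rank $c$ first and $a_m$ second. Put $t_c=\frac12$ and $t_c'=\frac12+\xi/J$, and redefine $x$ and $x'$ to include the new students.

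The difference $x'-x$ is now $\xi$ at $c$, and it has fallen by $\xi$ at $a_m$. Hence
\[
\ip{g(t)}{x'-x}=0,\qquad\ip{g(t')}{x'-x}=E+\xi\big[g(\tfrac12+\xi/J)-g(\tfrac12)\big].
\]
For large $J$ we have $0<t_c'<1$, the second expression is negative, and $x_c,x_c'\ge L$.

Let $K$ be the segment from $x$ to $x'$. The market has lower quotas of at least $L$. On $K$, the point $x$ minimises $\ip{g(t)}{\cdot}$ and the point $x'$ minimises $\ip{g(t')}{\cdot}$. We have thus found $g$-equilibria at the true and the false profile. By Proposition~\ref{prop:exist} their assignments are the only equilibrium assignments, and by Step 3 they violate weak strategy-proofness.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
We apply Lemma~\ref{lem:chains} with a non-zero function $f$.

\smallskip
\textbf{Case 1.} Choose a rational $\mu$ with $L<\mu<1+\sqrt2$. Take $A=\mu$, $T(z)=z$ and $\nu=1/\mu$, so that $(AT)'=\mu>L$. Integration by parts gives
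\[
I=\int_0^1\frac{f(z)^2}{\mu z}\Big[\frac{\mu^2+1}{2z}-(\mu+1)\Big]dz .
\]
The number $z_0=(\mu^2+1)/(2\mu+2)$ is less than 1, because $\mu^2-2\mu-1<0$. Any $f$ supported in $(z_0,1)$ gives $I<0$.

\smallskip
\textbf{Case 2.} Take $A(z)=2+2z$ and $\nu=\frac12$. Then $(AT)'(z)=2+4\eta z>2$ on $(0,1)$. Integration by parts gives $\int f\,(Af)'=\frac12\int A'f^2=\int f^2$. As $\eta\to0$,
\[
I\ \longrightarrow\ g'(1)\Big(\frac54-\frac32\Big)\int_0^1f^2<0 ,
\]
so any sufficiently small $\eta$ works.

\smallskip
\textbf{Case 3.} Take for $A$ an integer constant larger than $L$, and take $T(z)=z$ and $\nu=1$. Since $g'=1$ and $\int ff'=0$, we have $I=-2\int f^2<0$.
\end{proof}

\section{Proposition~\ref{prop:imposs}}\label{app:imposs}

\begin{proof}
Let $\alpha=n/(n+1)$, so that $\alpha+\alpha/n=1$. The projects are $a,b,c,d$, and $K$ consists of the single vector $(\alpha,\alpha,(n-2)\alpha,\alpha)$, whose coordinates sum to $n$. Suppose that a mechanism has all three properties. We write rankings as words, best project first. Ordinal efficiency rules out a \textit{swap}, in which one student holds some of $q$ and prefers $p$ while another holds some of $p$ and prefers $q$.

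\smallskip
\textbf{Profile 1:} Student 1 reports $bacd$ and the others report $bcda$. By envy-freeness, everyone receives $\alpha/n$ of $b$. If student 1 had less than $\alpha$ of $a$, she would hold some of $c$ or $d$ while another student held some of $a$, which allows a swap. So she receives $(\alpha,\alpha/n,0,0)$.

\smallskip
\textbf{Profile 2:} Student 1 reports $abcd$ and the others report $bcda$. Since $\alpha<1$, student 1 holds some project other than $a$. To avoid a swap she must hold all of $a$. Her lottery at Profile 1 then dominates her lottery here under $abcd$, so by weak strategy-proofness the two are equal. By envy-freeness the other students share the rest equally. Student 2 therefore receives
\begin{equation}\label{eq:two}
\Big(0,\ \frac\alpha n,\ \frac{(n-2)\alpha}{n-1},\ \frac{\alpha}{n-1}\Big).
\end{equation}

\smallskip
\textbf{Profile 3:} As Profile 2, except that student 2 reports $bcad$. Students $2,\dots,n$ all rank $b$ first and $c$ second. By envy-freeness they have equal shares of $b$ and equal shares of $c$. The total load of these two projects is $(n-1)\alpha$.

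Suppose that student 1 holds some of $b$ or $c$. To avoid a swap she must hold all of $a$. Her probability of $\{a,b,c\}$ then exceeds $\alpha$, while that of student 2 is below $\alpha$. This contradicts envy-freeness for student 2.

So student 1 holds none of $b$ or $c$, and student 2 holds a total of $\alpha$ of them. Envy-freeness for student 1, applied to $\{a,b,c\}$, gives $\alpha\ge r_{1a}\ge\alpha+r_{2a}$. Hence $r_{2a}=0$, and student 2 receives
\[
\Big(0,\ \frac\alpha{n-1},\ \frac{(n-2)\alpha}{n-1},\ \frac{\alpha}{n}\Big).
\]
Under $bcda$ this lottery strictly dominates \eqref{eq:two}. Student 2 can therefore manipulate at Profile 2, which contradicts weak strategy-proofness.
\end{proof}

\end{document}
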